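# Capped Shattering and Near-Minimax Realizable Regression under Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider regression with an arbitrary class $\mathcal F$ of $[0,1]$-valued functions, i.i.d. data with an unknown feature distribution, and $\mathbb E[Y|X]=f^\star(X)$ for some $f^\star\in\mathcal F$. The noise may be unbounded and may depend on $X$ in any way. We describe it by a profile $H$, which bounds how much absolute noise an event of given probability can carry. We describe $\mathcal F$ by its *capped dimension* $d(\gamma)$, the fat-shattering dimension with margins confined to $[\gamma,2\gamma]$. One estimator, depending only on $\mathcal F$ and $n$, satisfies

$$\mathbb E|\widehat f(X)-f^\star(X)|^q\le (C\log n)^{q+7}\Big(\sup_\gamma \gamma^q p(\gamma)+n^{-q}\Big)$$

for every $H$ and every $q\ge1$, where $p(\gamma)$ is an explicit function of $\gamma$, $H$ and $d(\gamma)/n$. Conversely, every estimator has worst-case risk at least $\sup_\gamma\gamma^qp(\gamma)/(C\log n)$, provided that $H(1)\ge n^{-2}$ and all functions in $\mathcal F$ agree at some point. Without the second condition, the lower bound holds over the scales with $d(\gamma)\ge64\log n$. Under the two conditions, this determines the minimax risk of each individual class under each noise profile, up to logarithmic factors and an additive $n^{-q}$. The formula fails for every $q\in(0,1)$. The estimator is not computationally efficient.

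## 1 Introduction

Let $(X_t,Y_t)_{t=1}^n$, $n\ge3$, be independent copies of $(X,Y)\in\mathcal X\times\mathbb R$. We assume that $\mathbb E[Y|X]=f^\star(X)$ for some $f^\star$ in a known class $\mathcal F\subseteq[0,1]^{\mathcal X}$, and write $\xi=Y-f^\star(X)$. We want to make $\mathbb E|\widehat f(X)-f^\star(X)|$, or a higher moment of the error, small.

For finite $\mathcal F$, bounded labels and $\mathbb E\xi^2\le\sigma^2$, Li and Jun [2025] and van der Hoeven [2026] obtain, up to logarithmic factors, the absolute error

$$\sigma\sqrt{\frac{\log|\mathcal F|}{n}}+\frac{\log|\mathcal F|}{n}\tag{1}$$

without knowing $\sigma$. This bound summarizes the class by its size and the noise by its variance. Either summary can give the wrong power of $n$. We ask what the best rate is for a *given* class under a *given* amount and shape of noise, and whether it can be reached without knowing the noise. The answer needs two definitions.

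**The class.** The *capped dimension* $d(\gamma)$ is the supremum of those $d$ for which there are $x_1,\dots,x_d\in\mathcal X$ and $u_1,\dots,u_d\in\mathbb R$ such that every $\varepsilon\in\{\pm1\}^d$ has an $f_\varepsilon\in\mathcal F$ with

$$\gamma\le\varepsilon_i\big(f_\varepsilon(x_i)-u_i\big)\le2\gamma\qquad(i=1,\dots,d).\tag{2}$$

Dropping the upper bound gives the fat-shattering dimension $\mathrm{fat}(\gamma)$. Unlike $\mathrm{fat}$, the function $d$ need not be monotone.

**The noise.** A *profile* is a concave nondecreasing $H:[0,1]\to[0,\infty)$ with $H(0)=0$. The noise *obeys* $H$ if

$$\mathbb E[\omega|\xi|]\le H(\mathbb E\omega)\quad\text{for every $[0,1]$-valued random variable }\omega .$$

Every integrable noise obeys some profile. For example, $|\xi|\le B$ gives $H(s)=Bs$, and $\mathbb E|\xi|^r\le\sigma^r$ gives $H(s)=\sigma s^{1-1/r}$. Only the marginal law of $|\xi|$ is constrained.

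With $\delta=d(\gamma)/n$, define

$$p(\gamma)=\min\left\{1,\ \delta+\sup_{\delta\le s\le1}\min\left\{\frac{H(s)}{\gamma}\sqrt{\frac\delta s},\ \frac{\delta H(s)^2}{\gamma^2s^2}\right\}\right\},\tag{3}$$

where $p(\gamma)=0$ if $\delta=0$ and $p(\gamma)=1$ if $\delta\ge1$. Up to a logarithmic factor, an adversary can put mass $p(\gamma)$ on a set shattered as in (2) and still hide the signs $\varepsilon$ from $n$ observations.

**Contributions.** We call $\mathcal F$ *pinned* if all its functions agree at some point. Adding a dummy feature pins any class without changing $d$.

- **A decomposition of the sign test.** Theorem 1 writes a proxy for the sign of the learner's error as a sum of tests. The test that involves scale $\gamma$ vanishes unless the error is at least $\gamma/2$.
- **Adaptation to the whole noise profile.** Theorem 2 bounds the expected $q$-th power error of one estimator by $\sup_\gamma\gamma^qp(\gamma)+n^{-q}$, up to logarithmic factors, for all profiles and all $q\ge1$. It also covers general convex losses.
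- **A lower bound for each class.** Theorem 3 shows that the supremum is necessary, up to a logarithmic factor, for every pinned class and every profile with $H(1)\ge n^{-2}$. Section 4.1 derives the minimax exponents of pinned convex classes under moment conditions. It also gives a class on which least squares has error of order $n^{-1/4}$ although $\widetilde O(n^{-1/2})$ is attainable.
- **Absolute loss is the boundary case.** Theorem 5 shows that for each $q\in(0,1)$ the formula can be wrong by a power of $n$.

**Related Work** Our starting point is the reduction of van der Hoeven [2026], in which a second online learner tracks the sign of the first learner's error. Sign statistics also underlie the $\ell_1$-estimators studied by Baraud [2026], and Li, Han and Jun [2026] use sign betting under misspecification.

Finiteness of the fat-shattering dimension characterizes learnability with noisy labels [Kearns and Schapire, 1994, Bartlett et al., 1996, Alon et al., 1997], but its values do not determine the rate under absolute loss. For squared loss, entropy gives minimax rates under growth conditions [Yang and Barron, 1999, Rakhlin et al., 2017]. Han and Wellner [2019] study least squares with heavy-tailed errors independent of the features. Li and Neykov [2026] observe that the usual rate can fail when only the marginal variance is bounded.

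Restricting the values of the shattering functions is an old idea. Simon [1996, 1997] proves lower bounds from variants of shattering. The gapped dimension of Anthony and Bartlett [2000] and Jia et al. [2025] prescribes two values at each point. It bounds their distance only from below, and agrees with fat-shattering up to logarithms and changes of scale. Our lower bound is an Assouad argument in this tradition. The main new step is the matching upper bound.

The algorithm uses several known tools: disambiguation of partial concepts [Alon et al., 2021], applied to noiseless regression by Attias et al. [2023]; defensive forecasting [Vovk et al., 2005]; multiplicative updates with several learning rates [Cesa-Bianchi et al., 2007, Koolen and van Erven, 2015]; and the interval rule of Lepski [1990].

**Notation** We write $L=\log n$, $\Lambda=90L$, $f_t^\star=f^\star(X_t)$ and $\xi_t=Y_t-f^\star_t$. The absolute constant $C$ may change between occurrences. Expectations include the sample. We disregard measurability questions, which do not arise for countable $\mathcal X$.

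## 2 Algorithm

We run one forecaster for each accuracy $a=2^{-j}$, $1\le j\le\lceil\log_2n\rceil$. It sees all features in advance and the labels one at a time. Its prediction $z_t$ is *wrong* if $|z_t-f_t^\star|>\Lambda a$. Fix $a$ for now.

**Scales.** Let $\gamma_1<\dots<\gamma_I$ be the numbers of the form $a(5/4)^k$, $k\ge0$, that have positive capped dimension. They are at most $1/2$, so $12(I+2)\le\Lambda$. Put

$$D_i=\max_{k\le i}d(\gamma_k),\qquad D=D_I .$$

In round $t$, let $W_0$ be the closure of $\{f(X_t):f\in\mathcal F\}$.

We call $a$ *degenerate* if $I=0$, or $\Lambda a\ge1$, or $D\ge n$. The forecaster then predicts $\min W_0$. Assume from here on that $a$ is not degenerate.

**Answer tables.** Let $U=\frac a2\mathbb Z\cap[0,1]$. At threshold $u\in U$ and scale $\gamma$, a value $y$ *answers* $+1$ if $y-u\in(\gamma,2\gamma)$ and $-1$ if $u-y\in(\gamma,2\gamma)$. Otherwise it abstains.

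At scale $\gamma_k$, each $f\in\mathcal F$ thus defines a partial sign pattern on $\{1,\dots,n\}\times U$. By (2), these patterns shatter at most $d(\gamma_k)$ pairs. Lemma 7 gives a set $E_k$ of full sign tables, with $\log|E_k|\le Cd(\gamma_k)L^2$, such that every $f$ agrees with some table wherever it does not abstain.

**Tests.** Take $e=(e_1,\dots,e_i)\in E_1\times\dots\times E_i$ and a round $t$. For $k\le i$, obtain $W_k$ from $W_{k-1}$ by deleting each value whose answer at scale $\gamma_k$ contradicts $e_k(t,u)$ for some $u$. These sets are closed.

If $W_i$ is empty, put $h_{e,t}=0$. Otherwise, for $u\in U$ let $w_k$ be the point of $W_k$ nearest to $u$, with ties broken downwards. With $\rho_k=\gamma_1/2+3ak$, define $\varphi_0=0$ and

$$\varphi_k(u)=\operatorname{sign}(u-w_k)\,\mathbf 1\{|u-w_l|>\rho_l\text{ for some }1\le l\le k\}.$$

Extend these functions to $[0,1]$ by linear interpolation and put $h_{e,t}=\varphi_i-\varphi_{i-1}$.

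An *expert* is a triple $(i,e,\eta)$, where $\eta$ is a power of two in $[1/(16n^2),n]$. Its initial weight $P_1(i,e,\eta)$ is the probability of obtaining it by drawing $i$, then $e$, then $\eta$ uniformly. Hence $\log(1/P_1(i,e,\eta))\le\lambda D_i$, where $\lambda=CL^3\ge1$.

---
**Algorithm 1: Forecaster at accuracy $a$**

**Initialize** $\tau_1=2\rho_{I+2}$ and $K=320I^2\lambda D$.

**for** $t=1,\dots,n$, as long as $\tau_t\le n$, **do**

1. Put $\eta_t=\eta\mathbf 1\{4\eta\tau_t\le1\}$ and $G_t=\sum_{i,e,\eta}P_t(i,e,\eta)\,\eta_t\,h_{e,t}$.
2. Let $u_t$ be the smallest zero of $G_t$ in $[0,1]$, and let $u_t^\circ$ be a nearest point of $U$.
3. Predict a point $z_t\in W_0$ nearest to $u_t^\circ$.
4. Observe $Y_t$, and let $c_t$ be $u_t-Y_t$ clipped to $[-\tau_t,\tau_t]$.
5. Set $P_{t+1}(i,e,\eta)=P_t(i,e,\eta)\big(1+\eta_th_{e,t}(u_t)c_t\big)$.
6. Set $\tau_{t+1}=\tau_t\big(1+K^{-1}\mathbf 1\{|u_t-Y_t|>\tau_t\}\big)$.

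**end** In any remaining rounds, predict $0$.

---

The zero in step 2 exists. Indeed, $\varphi_k(0)\in\{0,-1\}$ is nonincreasing in $k$ and $\varphi_k(1)\in\{0,1\}$ is nondecreasing in $k$, so $G_t(0)\le0\le G_t(1)$. Let $T$ be the last round of the loop and $\tau=\tau_{T+1}$. Then $1/n\le\tau_1\le1$ and $\tau\le2n$.

**The estimator.** Let $z_t^{(j)}$ be the prediction at accuracy $2^{-j}$. Take the largest $j$ for which the intervals $z_t^{(k)}\pm\Lambda2^{-k}$, $k\le j$, have a common point in $[0,1]$, and let $\widehat y_t$ be the smallest such point. Let $\widehat f_t(x)$ be the value of $\widehat y_t$ when the whole construction is run with $X_t$ replaced by $x$. We output $\widehat f=\frac1n\sum_t\widehat f_t$.

For the analysis, choose tables $e_1^\star,\dots,e_I^\star$ that agree with $f^\star$. This choice depends only on $f^\star$ and the features. Write

$$\Delta_t=u_t-f_t^\star,\qquad h_{i,t}=h_{(e_1^\star,\dots,e_i^\star),t}(u_t),\qquad\psi_t=\sum_{i=1}^Ih_{i,t}=\varphi_I(u_t).$$

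**Theorem 1.** *Let $a$ be nondegenerate. For all $t\le T$ and $1\le i\le I$:*

- *(a) $\psi_t\Delta_t=|\psi_t||\Delta_t|$ and $|h_{i,t}|\le2|\psi_t|\le2$.*
- *(b) If $h_{i,t}\ne0$, then $|\Delta_t|\ge\gamma_i/2$.*
- *(c) If $|\Delta_t|>\tau_1/2$, then $|\psi_t|=1$.*
- *(d) If $z_t$ is wrong, then $|\psi_t|\ge1/2$ and $|\Delta_t|\ge2a$.*

*Moreover, with $Q_i=\sum_{t\le T}h_{i,t}^2c_t^2$,*

$$\sum_{t\le T}h_{i,t}c_t\le3\sqrt{\lambda D_iQ_i}+8\lambda D_i\tau.\tag{4}$$

*Proof.* Fix $t$. The chosen tables give $W_0\supseteq\dots\supseteq W_I\ni f_t^\star$.

Suppose that $y\in W_0$ and $|y-f_t^\star|\ge3a$. Choose $\gamma=a(5/4)^k$, $k\ge0$, with $\frac54\gamma<\frac12|y-f_t^\star|\le\frac{25}{16}\gamma$. Choose $u\in U$ within $a/4$ of the midpoint of $y$ and $f_t^\star$. The two values give opposite answers at $(u,\gamma)$. The answer intervals are open, so values of functions in $\mathcal F$ give both answers too. Thus $d(\gamma)\ge1$, so $\gamma=\gamma_l$ for some $l$, and $y\notin W_l$. Consequently

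$$\begin{aligned}&y\in W_{i-1},\ |y-f_t^\star|\ge3a\ \Longrightarrow\ |y-f_t^\star|>2\gamma_i,\\&y\in W_I\ \Longrightarrow\ |y-f_t^\star|<3a.\end{aligned}\tag{5}$$

Now let $u\in U$. We always have $|u-w_k|\le|u-f_t^\star|$, and $|u-w_k|$ is nondecreasing in $k$. We record three facts.

(i) If some $\varphi_k(u)\ne0$, then $|u-f_t^\star|>\rho_1>3a$. By (5), $\varphi_I(u)=\operatorname{sign}(u-f_t^\star)$.

(ii) If $|u-f_t^\star|>\rho_{I+1}$, then $|u-w_I|>\rho_I$ by (5), so $\varphi_I(u)\ne0$.

(iii) If $i\ge2$ and $\varphi_i(u)\ne\varphi_{i-1}(u)$, then $|u-f_t^\star|>\gamma_i$.

To prove (iii), suppose first that $\varphi_{i-1}(u)=0$. Then $|u-w_{i-1}|\le\rho_{i-1}$ and $|u-f_t^\star|>\rho_i$, so $|w_{i-1}-f_t^\star|>3a$. Otherwise the two signs are opposite, and $u$ separates $f_t^\star$ from one of $w_{i-1},w_i$. By (i), that point is more than $3a$ from $f_t^\star$. In both cases some $w\in W_{i-1}$ has $3a\le|w-f_t^\star|\le2|u-f_t^\star|$, and (5) applies.

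The grid points used to interpolate at $u_t$ lie within $a/2\le\gamma_i/2$ of it. Hence (i) gives (a), and (b) for $i=1$. Fact (iii) gives the rest of (b). Facts (i) and (ii) give (c).

For (d), suppose that $\varphi_I(u_t^\circ)=0$. By (ii), $|z_t-f_t^\star|\le2\rho_{I+1}=\gamma_1+6a(I+1)$. By (5), this distance is either below $3a$ or above $2\gamma_1$. In the second case $\gamma_1<6a(I+1)$. Either way the distance is at most $\Lambda a$. A wrong prediction therefore has $\varphi_I(u_t^\circ)\neq0$. Since $u_t^\circ$ has interpolation weight at least $1/2$, (i) gives (d).

Finally, step 5 keeps all weights positive and changes their total by $c_tG_t(u_t)=0$. So no weight exceeds $1$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, every available $\eta\le1/(4\tau)$ satisfies

$$\sum_{t\le T}h_{i,t}c_t\le\eta Q_i+\lambda D_i/\eta .$$

Since $Q_i\le4n^3$, the number $\eta^\ast=\min\{1/(4\tau),\sqrt{\lambda D_i/Q_i}\}$ lies in $[1/(8n^2),n]$. Taking $\eta\in[\eta^\ast/2,\eta^\ast]$ proves (4). $\square$

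Ordinary chaining goes from coarse to fine scales, and its complex links have small amplitude. Theorem 1 goes from fine to coarse scales, and its complex links have small *support*. Because $u_t$ is chosen before $Y_t$ is seen, the tests can depend on $u_t$ without paying for the complexity of the forecaster.

## 3 Bounds for Every Noise Profile

**Theorem 2.** *Let $\mathcal F\subseteq[0,1]^{\mathcal X}$ and $n\ge3$. Let the distribution be realizable with noise obeying $H$, and let $\ell:[0,\infty)\to[0,\infty)$ be convex with $\ell(0)=0$. Then*

$$\mathbb E\,\ell\left(\frac{|\widehat f(X)-f^\star(X)|}{360L}\right)\le CL^7\sup_{\gamma>0}\ell(\gamma)p(\gamma)+\ell(1/n).$$

*In particular, for every $q\ge1$,*

$$\mathbb E|\widehat f(X)-f^\star(X)|^q\le(CL)^{q+7}\Big(\sup_{\gamma>0}\gamma^qp(\gamma)+n^{-q}\Big).$$

*Proof sketch.* Fix $a$. By Theorem 1(d), the quantity $S=\sum_t|\psi_t|\min\{|\Delta_t|,\tau_t\}$ controls the number of wrong predictions. Up to a martingale and a clipping bias, $S$ is at most $\sum_i\sum_th_{i,t}c_t$, which (4) bounds.

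By Theorem 1(b), the noise in test $i$ comes from rounds of total weight $O(S/\gamma_i)$. The profile limits how much noise so few rounds can hold. Only $\widetilde O(D)$ rounds are clipped, so it limits the bias as well. The result is

$$\mathbb ES\le\widetilde O\big(A+\sqrt{A\,\mathbb ES}\big),\qquad A=n\sup_{\gamma\ge a}\gamma p(\gamma).$$

Convexity of $\ell$ then lets us sum over accuracies. Appendix A has the full proof. $\square$

The estimator uses neither $H$ nor $\ell$. We may therefore apply the theorem with the smallest profile that the actual noise obeys.

## 4 Lower Bounds

**Theorem 3.** *Let $\mathcal F\subseteq[0,1]^{\mathcal X}$, $n\ge3$, $\gamma>0$, and let $H$ be a profile with $H(1)\ge n^{-2}$. Suppose that $\mathcal F$ is pinned or that $d(\gamma)\ge64L$. For every estimator $\widetilde f$ there is a realizable distribution with noise obeying $H$ for which*

$$\mathbb P\big(|\widetilde f(X)-f^\star(X)|\ge\gamma\big)\ge\frac{p(\gamma)}{CL}.$$

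The proof is in Appendix B. Let $\mathfrak M_q$ be the minimax value of $\mathbb E|\widetilde f(X)-f^\star(X)|^q$ over realizable distributions with noise obeying $H$. For pinned $\mathcal F$, $H(1)\ge n^{-2}$ and $q\ge1$, Theorems 2 and 3 give

$$\frac{R_q}{CL}\le\mathfrak M_q\le(CL)^{q+7}(R_q+n^{-q}),\qquad R_q=\sup_{\gamma>0}\gamma^qp(\gamma).\tag{6}$$

The lower bound applies to estimators that know $H$ and $q$. The upper bound is attained without knowing either.

Neither side condition can simply be dropped. With no noise at all, the low-order digits of one label may identify $f^\star$ [Bartlett et al., 1996]. A class of two constant functions is not pinned, and has exponentially small risk under bounded noise.

### 4.1 Example applications

**Corollary 4.** *Let $\mathcal F\subseteq[0,1]^{\mathcal X}$ be pinned, $q\ge1$ and $1/n\le\sigma\le B\le\infty$. Under each noise assumption below, the minimax risk satisfies (6) with $p(\gamma)$ replaced by $\min\{1,\delta+m(\gamma)\}$, where $\delta=d(\gamma)/n$. The upper bounds do not require pinning.*

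| Assumption | $m(\gamma)$ |
|---|---|
| $\mathbb E\xi^2\le\sigma^2$ and $\lvert\xi\rvert\le B$ | $\min\{\sigma\sqrt\delta/\gamma,\ B^2\delta/\gamma^2\}$ |
| $\mathbb E\lvert\xi\rvert^r\le\sigma^r$, $1<r\le2$ | $\sigma\delta^{1-1/r}/\gamma$ |
| $\mathbb E\lvert\xi\rvert^r\le\sigma^r$, $r>2$ | $(\sigma^2\delta/\gamma^2)^{r/(r+2)}$ |

The proof is in Appendix C.

**Second-order bounds.** For absolute loss, the first row gives the rate

$$\sup_\gamma\min\left\{\gamma,\ \frac{\gamma d(\gamma)}n+\min\left\{\sigma\sqrt{\frac{d(\gamma)}n},\ \frac{B^2d(\gamma)}{\gamma n}\right\}\right\}.$$

Since $d(\gamma)\le\log_2|\mathcal F|$, this implies (1) in expectation and up to logarithms, even for $B=\infty$.

The cap in (2) is essential. Consider pinned versions of $\{\frac14,\frac34\}^d$ and $[\frac14,\frac34]^d$ with $d\le n$. They have the same fat-shattering dimension at every scale. For $\sigma=B=1$, their rates are $d/n$ and $\sqrt{d/n}$, up to logarithms.

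**Heavy tails.** For convex $\mathcal F$ we have $d=\mathrm{fat}$. To see this, take functions that fat-shatter $x_1,\dots,x_d$ around $u$. For any $v\in\mathbb R^d$, one of the vectors $(f_\varepsilon(x_i)-u_i)_i$ has inner product at least $\gamma\|v\|_1$ with $v$. Their convex hull therefore contains $[-\gamma,\gamma]^d$.

Let $\mathcal F$ be convex and pinned, with $\mathrm{fat}(\gamma)\asymp\gamma^{-\beta}$ as $\gamma\to0$ for some $\beta>0$. Suppose that $\mathbb E|\xi|^r\le1$. Up to constants, the supremum in Corollary 4 occurs either at a constant scale or where $m(\gamma)\asymp1$. For $q\ge1$ the minimax risk is thus $n^{-\zeta}$ up to logarithms, with

$$\zeta=\begin{cases}\min\Big\{\dfrac{q(r-1)}{r+\beta(r-1)},\ \dfrac{r-1}r\Big\},&1<r\le2,\\[2ex]\min\Big\{\dfrac q{2+\beta},\ \dfrac r{r+2}\Big\},&r>2.\end{cases}$$

In particular, the classical squared-error exponent $2/(2+\beta)$ holds under a marginal $r$-th moment bound exactly when $r\ge\max\{2,4/\beta\}$.

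**Least squares can lose a power of $n$.** Let $n=d^2$, $\kappa=n^{-1/4}/10$ and $\mathcal X=\{0,\dots,d\}$. Let $\mathcal F$ contain the constant $\frac12$ and all $f$ with $f(0)=\frac12+\kappa$ and $f(i)\in\{\frac14,\frac12,\frac34\}$ for $i\ge1$.

Here $d(\gamma)\le1$ for $\gamma<1/16$, and $d(\gamma)\le d+1$ always. For $|\xi|\le1$ our estimator has absolute error $\widetilde O(n^{-1/2})$, whereas (1) with constant $\sigma$ is of order $n^{-1/4}$.

Now put mass $1/n$ on each $i\ge1$ and the rest on $0$, and let the labels be fair $\{0,1\}$ coins. With probability tending to one, at least $d/3$ points appear exactly once. Fitting these points lowers the sum of squares by at least $d/16$. The required shift at $0$ costs only $d/100+O_{\mathbb P}(n^{1/4})$. So least squares rejects the constant $\frac12$ and has error at least $\kappa/2$.

## 5 Concave loss functions

The characterization (6) stops exactly at absolute loss. Below it, rare large errors can conceal small errors everywhere, and the small errors cost more.

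**Theorem 5.** *For every $q\in(0,1)$ there is a $c>0$ with the following property. For all large $n$, some finite pinned class and some profile with $H(1)\ge n^{-2}$ satisfy $\mathfrak M_q\ge n^c(R_q+n^{-q})$.*

The proof is in Appendix D.

## 6 Conclusion

For pinned bounded classes, profiles with $H(1)\ge n^{-2}$, and power losses with $q\ge1$, one capped cube accounts for the whole distribution-free minimax risk, up to logarithms and $n^{-q}$. A single estimator attains this risk without information about the noise.

Our guarantees are in expectation, the logarithmic factors are not optimized, and the algorithm enumerates exponentially many tables. Sharper logarithms and an oracle-efficient version remain open.

## A Proof of Theorem 2

Let $\xi^\downarrow(s)=\inf\{b\ge0:\mathbb P(|\xi|>b)\le s\}$. If the noise obeys $H$, then $\int_0^s\xi^\downarrow\le H(s)$, so $\xi^\downarrow(s)\le H(s)/s$.

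Let $\omega_1,\dots,\omega_n$ be any $[0,1]$-valued random variables with $\frac1n\sum_t\mathbb E\omega_t\le s\le1$, and let $\chi\ge0$ be nondecreasing. The rearrangement inequality and concavity of the integral in its upper limit give

$$\sum_t\mathbb E[\omega_t\chi(|\xi_t|)]\le n\int_0^s\chi(\xi^\downarrow(v))\,dv.\tag{7}$$

**Lemma 6.** *Let $\alpha=\sup_{\gamma\ge a}\gamma p(\gamma)$. The expected number of wrong predictions at accuracy $a$ is at most $CL^6n\alpha/a$.*

*Proof.* The claim is trivial if $\alpha\ge a$, which includes the case $D\ge n$. If $\Lambda a\ge1$, no prediction is wrong. If $I=0$, the argument for (5) shows that $W_0$ lies within $3a$ of $f_t^\star$, and again none is wrong. So assume that $a$ is nondegenerate and $\alpha<a$. Put $A=n\alpha$.

For $\gamma\in\{\gamma_1,\dots,\gamma_I\}$, write $\delta=d(\gamma)/n\in[1/n,1)$ and $g(s)=H(s)\sqrt{\delta/s}$. Since $p(\gamma)<1$, (3) gives $\gamma\delta\le\alpha$ and $\min\{g(s),g(s)^2/(\gamma s)\}\le\alpha$. Therefore

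$$\gamma d(\gamma)\le A,\qquad g(s)^2\le\alpha^2+\alpha\gamma s\quad(\delta\le s\le1),\qquad nH(\delta)\le\sqrt2A.\tag{8}$$

All sums over $t$ below stop at $T$. Let $\mathcal C$ be the set of rounds with $|u_t-Y_t|>\tau_t$, and define

$$m_t=\min\{|\Delta_t|,\tau_t\},\qquad S=\sum_t|\psi_t|m_t,\qquad Z=\sum_{t\in\mathcal C}|\xi_t|.$$

By Theorem 1(d), each wrong round $t\le T$ contributes at least $a$ to $S$. Later rounds exist only if $\tau>n$. So at most $(S+\tau)/a$ predictions are wrong, and it suffices to prove $\mathbb E[S+\tau]\le CL^6A$.

*Step 1: the clipping level.* Let $t\in\mathcal C$, so that $\tau_t<|\Delta_t|+|\xi_t|$. If $|\Delta_t|\le\tau_1/2$, then $\tau_t\le2|\xi_t|$. Otherwise Theorem 1(c) gives $\tau_t\le|\psi_t|m_t+|\xi_t|$. Hence

$$K\tau=K\tau_1+\sum_{t\in\mathcal C}\tau_t\le K\tau_1+S+2Z.\tag{9}$$

We have $K\le CL^5D$ and $\tau_1\le CL\gamma_1$. Applying (8) at a scale of dimension $D$ gives $K\tau_1\le CL^6A$.

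Since $\tau/\tau_1\le2n^2$, we also have $|\mathcal C|\le M:=2K\log(2n^2)$. By (7), concavity of $H$, and (8),

$$\mathbb EZ\le nH(\min\{1,M/n\})\le\frac MD\,nH(D/n)\le CL^6A.\tag{10}$$

*Step 2: the bias.* Suppose that $\Delta_t\ge0$. If $\Delta_t-\xi_t\le\tau_t$, then $c_t\ge\Delta_t-\xi_t\ge m_t-\xi_t$. Otherwise $t\in\mathcal C$ and $c_t=\tau_t\ge m_t-\xi_t-|\xi_t|$. The case $\Delta_t<0$ is symmetric. By Theorem 1(a),

$$S\le\sum_t\psi_tc_t+\sum_t\psi_t\xi_t+Z.\tag{11}$$

The bounded variable $\psi_t\mathbf 1\{t\le T\}$ is determined by the features and $Y_1,\dots,Y_{t-1}$. Hence $\mathbb E\sum_t\psi_t\xi_t=0$.

*Step 3: the quadratic terms.* Fix $i$. Choose $\gamma\in\{\gamma_1,\dots,\gamma_i\}$ with $d(\gamma)=D_i$, and put $\delta=D_i/n$ and $b=H(\delta)/\delta$. Let

$$\omega_t=|\psi_t|\,\mathbf 1\{t\le T,\ h_{i,t}\ne0,\ |\Delta_t|\le\tau_t\}.$$

By Theorem 1(b), $\sum_t\omega_t\le2S/\gamma$. We use the three inequalities

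$$\begin{aligned}h_{i,t}^2&\le4|\psi_t|\mathbf 1\{h_{i,t}\ne0\},\\c_t^2&\le2\tau m_t+2\min\{\xi_t^2,\tau^2\}\mathbf 1\{|\Delta_t|\le\tau_t\},\\\min\{\xi_t^2,\tau^2\}&\le\min\{\xi_t^2,b^2\}+\tau|\xi_t|\mathbf 1\{|\xi_t|>b\}.\end{aligned}$$

The second holds because $|c_t|\le m_t$ when $|\Delta_t|>\tau_t$, and $|c_t|\le m_t+\min\{|\xi_t|,\tau\}$ otherwise. Together they give

$$Q_i\le8\tau(S+Z_i)+8N_i,$$

where $Z_i=\sum_t|\xi_t|\mathbf 1\{|\xi_t|>b\}$ and $N_i=\sum_t\omega_t\min\{\xi_t^2,b^2\}$.

Since $b\ge\xi^\downarrow(\delta)$, we have $\mathbb P(|\xi|>b)\le\delta$. Thus $\mathbb EZ_i\le nH(\delta)\le\sqrt2A$.

Let $s=\max\{\delta,\frac1n\sum_{t=1}^n\mathbb E\omega_t\}$, so that $n\gamma s\le A+2\mathbb ES$. By (7) and (8),

$$\begin{aligned}D_i\,\mathbb EN_i&\le n^2\delta\Big(\delta b^2+\int_\delta^s\frac{H(v)^2}{v^2}dv\Big)=n^2\Big(g(\delta)^2+\int_\delta^s\frac{g(v)^2}v\,dv\Big)\\&\le2(1+L)(A^2+A\,\mathbb ES).\end{aligned}\tag{12}$$

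*Step 4: solving for $S$.* By AM-GM,

$$3\sqrt{8\lambda D_i\tau(S+Z_i)}\le\frac{S+Z_i}{4I}+72I\lambda D\tau .$$

Summing (4) over $i$ and using $K=320I^2\lambda D$ gives

$$\sum_t\psi_tc_t\le\frac S4+\frac{K\tau}4+\frac1{4I}\sum_iZ_i+9\sum_i\sqrt{\lambda D_iN_i}.$$

Insert this and (9) into (11), and take expectations. By (10), (12) and Jensen's inequality,

$$\tfrac12\mathbb ES\le CL^6A+CL^3\sqrt{A^2+A\,\mathbb ES}.$$

As $S\le n$, we can rearrange to get $\mathbb ES\le CL^6A$. Then (9) gives $\mathbb E\tau\le CL^6A$. $\square$

We now prove the theorem. If the first $j$ forecasters are not wrong in round $t$, their intervals all contain $f_t^\star$. Then $|\widehat y_t-f_t^\star|\le2\Lambda2^{-j}$. Considering the first wrong forecaster, if there is one, we get

$$\ell\left(\frac{|\widehat y_t-f_t^\star|}{4\Lambda}\right)\le\ell(1/n)+\sum_j\ell(2^{-j})\,\mathbf 1\{z_t^{(j)}\text{ is wrong}\}.$$

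Since $\ell(a)/a$ is nondecreasing,

$$\frac{\ell(a)}a\sup_{\gamma\ge a}\gamma p(\gamma)\le\sup_\gamma\ell(\gamma)p(\gamma).$$

Average over $t$ and apply Lemma 6 to each of the $O(L)$ accuracies. This bounds the average expected loss of the $\widehat y_t$ by the right-hand side of Theorem 2.

Finally, $\widehat f_t$ uses neither $X_t$ nor $Y_t$. So $(\widehat f_t(X),f^\star(X))$ has the law of $(\widehat y_t,f_t^\star)$, and Jensen's inequality completes the proof. $\square$

## B Proof of Theorem 3

We may assume $d(\gamma)\ge1$. Let $d=\min\{d(\gamma),n\}$ if $\mathcal F$ is pinned, and $d=\min\{d(\gamma),\max\{n,\lceil64L\rceil\}\}$ otherwise. Put $\delta=\min\{1,d/n\}$. Take $x_i,u_i,f_\varepsilon$ as in (2). Let $x_0$ be a pinning point if there is one, and any point otherwise.

Draw $\varepsilon$ uniformly and set $f^\star=f_\varepsilon$. For a mass $\mu\in(0,1]$ chosen below, set $X=x_J$, where $\mathbb P(J=i)=\mu/d$ for $i\ge1$ and $\mathbb P(J=0)=1-\mu$. We reveal $J$ to the estimator.

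When $J=0$, the label is the unbiased random rounding of $f^\star(X)$ to an adjacent multiple of $1/(2n^2)$. Rounding noise obeys $H/2$, because $v/(2n^2)\le vH(1)/2\le H(v)/2$.

**Information bound.** Suppose that for each $i\ge1$ the label distribution at $x_i$ has KL divergence at most $\kappa$ from some distribution that does not depend on $\varepsilon$. Given the indices and $\varepsilon$, the labels are independent. So the mutual information between $\varepsilon$ and the data is at most $n\mu\kappa+\mathcal I_0$, where $\mathcal I_0$ is the information in the labels with $J=0$.

If $\mathcal F$ is pinned, $\mathcal I_0=0$. Otherwise, the sum of these labels is sufficient: it determines their multiset, and their order is uniform. It takes at most $2n^3+1$ values, so $\mathcal I_0\le4L\le d/16$.

Suppose now that

$$\mu\kappa\le\delta/16.\tag{13}$$

Then the information is at most $d/8$. The signs are independent, so the information about an individual sign is at most $1/8$ on average. By Pinsker's and Jensen's inequalities, any guess of the signs has average error probability at least $1/4$.

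Guess $\varepsilon_i$ by comparing $\widetilde f(x_i)$ with $u_i$. A wrong guess implies an error of at least $\gamma$ at $x_i$. Hence, for some $\varepsilon$,

$$\mathbb P\big(|\widetilde f(X)-f^\star(X)|\ge\gamma\big)\ge\mu/4 .$$

It remains to satisfy (13) with a large $\mu$.

**First construction.** Use random rounding at all points. Comparison with the uniform distribution on the grid gives $\kappa\le\log(2n^2+1)\le3L$. So we may take $\mu=\delta/(48L)$. This settles the case $\delta=1$.

**Second construction.** Fix $s\in[\delta,1]$, and put

$$b=\frac{H(s)}{4s},\qquad p_s=\min\left\{1,\ \frac{4b\sqrt{\delta s}}\gamma,\ \frac{16\delta b^2}{\gamma^2}\right\}.$$

Then $p(\gamma)\le\delta+\sup_sp_s$. If $b<2\gamma$, then $p_s\le64\delta$ and the first construction suffices.

Otherwise let $\mu=p_s/1024$ and $\pi=\min\{1,s/\mu\}$. Since $b\ge2\gamma$ and $\mu\gamma\le bs/2$, we have $\pi b\ge2\gamma$. For $J=i\ge1$, let $Y=u_i+bV$, where $V\in\{-1,0,1\}$ and

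$$\mathbb P(V=\pm1\mid J=i)=\frac\pi2\pm\frac{f^\star(x_i)-u_i}{2b}.$$

This is a valid distribution with mean $f^\star(x_i)$. Its $\chi^2$ divergence from the symmetric version, and hence its KL divergence, is at most $\kappa=4\gamma^2/(\pi b^2)$. Thus

$$\mu\kappa=\max\left\{\frac{4\mu\gamma^2}{b^2},\ \frac{4\mu^2\gamma^2}{sb^2}\right\}\le\frac\delta{16},$$

which is (13).

Finally, we check the profile. On $\{J\ge1\}$ we have $|\xi|\le b|V|+\pi b$, and $\mathbb P(J\ge1,V\ne0)=\mu\pi\le s$. So for any $\omega\in[0,1]$ with mean $v$,

$$\mathbb E[\omega|\xi|]\le b\min\{v,s\}+\pi b\min\{v,\mu\}+\tfrac12H(v)\le2b\min\{v,s\}+\tfrac12H(v)\le H(v).$$

The last step uses concavity and monotonicity of $H$. Choosing the better construction, with $s$ nearly optimal, gives $\mu\ge p(\gamma)/(CL)$. $\square$

## C Proof of Corollary 4

Each row has the form $|\xi|\le B$ and $\mathbb E|\xi|^r\le\sigma^r$, possibly with $B=\infty$. By Hölder's inequality, such noise obeys $H(s)=\min\{Bs,\sigma s^{1-1/r}\}$. So Theorem 2 applies.

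Conversely, for $s\in[1/n,1]$ let $H_s(v)=H(s)\min\{v/s,1\}$. Noise obeying $H_s$ has $|\xi|\le H(s)/s\le B$ and $\mathbb E|\xi|\le H(s)$. It therefore has $\mathbb E|\xi|^r\le H(s)^r/s^{r-1}\le\sigma^r$. Moreover, $H_s(s)=H(s)$ and $H_s(1)\ge s\sigma\ge n^{-2}$. Applying Theorem 3 to these profiles gives the lower bound with the function $p$ of $H$.

It remains to evaluate (3) for $0<\delta<1$. Call the two terms of its inner minimum $t_1(s)$ and $t_2(s)$. Since $t_1(\delta)^2=\delta\,t_2(\delta)$,

$$\delta+\min\{t_1(\delta),t_2(\delta)\}\ge t_1(\delta).\tag{14}$$

*First row.* We have $t_1\le\sigma\sqrt\delta/\gamma$ and $t_2\le B^2\delta/\gamma^2$. If $\sigma^2/B^2\ge\delta$, both are equalities at $s=\sigma^2/B^2$. Otherwise $t_1(\delta)=\sigma\sqrt\delta/\gamma$, and (14) applies.

*Second row.* Here $t_1$ is nonincreasing and $t_1(\delta)=m(\gamma)$, so (14) applies.

*Third row.* Here $t_1$ increases, $t_2$ decreases, and both equal $m(\gamma)$ at $s=m(\gamma)$. If $m(\gamma)<\delta$, the term $\delta$ dominates. If $m(\gamma)>1$, both terms exceed one at $s=1$.

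In each case $p(\gamma)$ is within a factor of two of $\min\{1,\delta+m(\gamma)\}$. $\square$

## D Proof of Theorem 5

Fix $\theta\in(\frac1{2-q},1)$, and let $\kappa=n^{-\theta}$ and $M=\lceil100n^2\kappa\rceil$. On $\{0,\dots,M\}$, let $\mathcal F$ consist of $f_0=\kappa\mathbf 1_{\{1,\dots,M\}}$ and the indicators of all sets $E\subseteq\{1,\dots,M\}$ with $|E|\le2\kappa M$. This class is pinned at $0$. Let $H(s)=\min\{s,2\kappa\}$, so that $p(\gamma)\le\delta+\sqrt{2\kappa\delta}/\gamma$.

Take $n$ large. For $\gamma<1/8$, shattering can use only the values $0$ and $\kappa$. Then $d(\gamma)\le1$, and $d(\gamma)=0$ unless $\kappa/4\le\gamma\le\kappa/2$. For $\gamma\ge1/8$, we have $\delta\le\log_2|\mathcal F|/n\le Cn\kappa^2L$. Hence, for some $c>0$,

$$R_q+n^{-q}\le C\left(\frac{\kappa^q}{\sqrt{n\kappa}}+\kappa+n\kappa^2L\right)+n^{-q}\le n^{-2c}\kappa^q .$$

Let $X$ be uniform on $\{1,\dots,M\}$, and compare two experiments:

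- The target is $f_0$, and the labels are independent Bernoulli$(\kappa)$ variables.
- Each point enters $E$ independently with probability $\kappa$, and $Y=\mathbf 1_E(X)$.

The noise obeys $H$ in both. Since $\kappa M\to\infty$, we have $\mathbf 1_E\in\mathcal F$ with probability tending to one.

Couple the features, and couple the labels at the first visit to each feature. The samples can then differ only if a repeated feature receives a label $1$ in the first experiment. This has probability at most $n^2\kappa/M\le1/100$.

Any estimate is either below $\kappa/2$ on at least half of the points, or at least $\kappa/2$ on at least half of them. In the first case it has error at least $\kappa/2$ against $f_0$ on mass $1/2$. In the second it has this error against every $\mathbf 1_E\in\mathcal F$ on mass $1/2-2\kappa$. Therefore $\mathfrak M_q\ge\kappa^q/C$, which proves the claim. $\square$

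## E Disambiguation

The following lemma and its proof are due to Alon et al. [2021]. A set is shattered by a family of partial patterns if every full sign pattern on it occurs in the family.

**Lemma 7.** *Let $\mathcal P$ be a nonempty family of partial sign patterns on $m$ points that shatters no set of more than $d$ points. There is a set of at most $(m+1)^{d\log_2(m+1)}$ full patterns such that each member of $\mathcal P$ agrees with one of them wherever it is defined.*

*Proof.* Let $N(\mathcal P)\le(m+1)^d$ count the shattered sets. For a point $z$, let $\mathcal P_\pm$ be the members with value $\pm1$ at $z$. Sets shattered by either subfamily omit $z$. If both shatter a set, then $\mathcal P$ also shatters its union with $z$. Hence $N(\mathcal P)\ge N(\mathcal P_+)+N(\mathcal P_-)$.

Fix a target member and visit the points in order. At each point, guess the sign whose subfamily has the larger $N$, breaking ties by a fixed rule. If the target has the opposite sign, correct the guess and pass to that subfamily.

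Each correction at least halves $N$, which stays at least one. So there are at most $d\log_2(m+1)$ corrections. The resulting full pattern agrees with the target and is determined by the positions of the corrections. $\square$
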